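\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\title{Sharp Stability of Pruned Graph Scattering Transforms When the Pruning Tree Changes}
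\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph scattering transforms (GSTs) compute features of graph data with a fixed tree of wavelet filters. The pruned GST (pGST) of Ioannidis, Chen and Giannakis saves computation by cutting each branch that receives at most a fraction $\tau$ of its parent's energy. Its known stability guarantees require that the perturbation leave every pruning decision unchanged, and their constants grow with the number of retained features. This paper removes both restrictions. For arbitrary joint perturbations of the signal and the graph, and for every $\rho\in(0,1)$, the pGST moves by at most $\eps/(1-\rho)+R_\rho$. Here $\eps$ is the stability bound of the unpruned transform, and $R_\rho$ is at most the change produced on the clean data by moving the threshold from $\rho^2\tau$ to $\tau/\rho^2$. The factor $1/(1-\rho)$ is independent of the depth, the number of filters, the graph and $\tau$, and it is the smallest factor with this property. For most thresholds, and with no assumption on the data, the error is $O(\eps^{1/3})$ if the perturbation may depend on the threshold and $O(\eps^{1/2})$ if it may not. Both exponents are optimal among bounds uniform in depth. Finally, reweighting the retained coefficients gives a globally Lipschitz transform with the same tree and the same filtering cost, and with a nearly optimal constant.
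\end{abstract}

\section{Introduction}
Graph scattering transforms (GSTs) are graph convolutional networks whose filters are designed rather than learned. This makes it possible to prove that their output changes little when the signal or the graph changes little~\cite{zou,gamadiff,gama}. Their drawback is size, since a bank of $J$ filters produces $J^\ell$ features at layer $\ell$. Ioannidis, Chen and Giannakis~\cite{icg,icgiclr} proposed to grow the scattering tree adaptively, keeping a child only if it holds more than a fraction $\tau$ of the energy of its parent. In their experiments this pruned (p)GST is about as accurate as the full transform and uses far fewer features.

Adaptivity complicates stability, because a perturbation now alters both the coefficients and the decision to keep them. The stability theorems of~\cite{icg}, and their later counterpart in~\cite{cavallo}, treat perturbations that alter no decision. This is a narrow regime. A retained node at layer $\ell$ may hold an exponentially small share of the energy, so a tiny perturbation can reverse its test. In fact, there are signals whose tree is changed by a perturbation exponentially small in the depth, whichever $\tau<1/2$ is used (Theorem~\ref{th:lower}). It is therefore necessary to understand how far the output can move when the tree does change.

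\subsection{Contributions}
Our main result, Theorem~\ref{th:main}, bounds the error of the original pGST for every threshold and for joint perturbations of the signal and the graph of any size. When the two trees agree, it improves Theorems~2 and~3 of~\cite{icg}: the number of retained features per layer, which can be exponential in the depth, is replaced by $1$ in the first and by at most $J$ in the second (Corollary~\ref{cor}). When the trees differ, all decisions that had a margin on the clean data together cost only a constant factor. The key estimate is that the changes in the energy ratios, weighted by energy and summed over \emph{all} tests down to layer $\ell$, obey the same bound as the feature error at layer $\ell$ alone.

We then show that most thresholds give H\"older stability for arbitrary data (Theorem~\ref{th:typical}), and that tapering the retained coefficients gives Lipschitz stability everywhere (Theorem~\ref{th:taper}). Explicit transforms show that the constant of Theorem~\ref{th:main} and both H\"older exponents are optimal, and that the constant of the taper is close to optimal (Theorem~\ref{th:lower}).

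\section{Related work}
\subsection{Graph scattering transforms}
Mallat~\cite{mallat} proved that Euclidean scattering is nonexpansive and stable to deformations. Graph analogues appear in~\cite{zou,gamadiff,gama}, and more general filter banks are treated in~\cite{perlmutter,koke}. These results concern a fixed tree. They propagate the error through the layers using the frame inequality, and our inequality~\eqref{eq:feat} is this standard argument. The effect of a graph perturbation on a single filter is studied in~\cite{gama,gamagnn,kenlay}. Any such estimate can be inserted into our bounds, and we prove no new one.

\subsection{Stability under pruning}
Stability of the pGST to signal perturbations was studied in~\cite{icgiclr}, and structural perturbations were added in~\cite{icg}. The closest later work we know is that of Cavallo, Raghuvanshi, Chepuri and Isufi~\cite{cavallo}, who apply the same pruning rule to covariance graphs. Their Theorem~3 also relies on identical trees, and has the same dependence on the number of retained features. We know of no earlier bound that allows the trees to differ.

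\subsection{Thresholding and randomization}
Several of our tools have antecedents elsewhere. For tight frames, the energy ratios are the transition probabilities of a random path, and our key inequality reduces to the chain rule for the Hellinger affinity~\cite{kakutani,jacod}. General frames need a different argument. Splitting decisions into those near a threshold and those far from it is the method of the comparison inequalities for plug-in classifiers~\cite{audibert}. Random thresholds are a standard means of stabilizing discrete algorithms~\cite{impagliazzo,kumabe}. Our taper is a version, for paths in a tree, of the two-threshold firm shrinkage of Gao and Bruce~\cite{gaobruce}.

\section{Background}
A graph on $N$ vertices is represented by a real symmetric shift matrix $\bS$, and a graph signal by a vector $\x\in\mathbb{R}^N$. Vector norms are Euclidean, matrix norms are spectral, and logarithms are natural.

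\subsection{Graph scattering transforms}
A GST has three ingredients. The first is a filter bank $\{h_j(\bS)\}_{j=1}^J$ with upper frame bound $B>0$, that is,
\begin{equation}\label{eq:frame}
\sum_{j=1}^J\|h_j(\bS)\bv\|^2\le B^2\|\bv\|^2\qquad\text{for all }\bv\in\mathbb{R}^N .
\end{equation}
The bank is \emph{tight} if equality always holds. The second is a pointwise nonlinearity $\sigma$ that is $1$-Lipschitz and satisfies $\sigma(cv)=c\,\sigma(v)$ for $c\ge0$, such as the modulus or the ReLU. The third is a linear aggregation operator $U$ with $\|U\|\le1$, such as $\mathbf{1}^\top/\sqrt N$. The values of $U$ may be scalars or vectors, and $|\cdot|$ denotes their norm.

Tree nodes are paths $p=(j_1,\dots,j_\ell)$ of length $|p|=\ell\le L$, and the root is denoted by $0$. We write $q^-$ for the parent of $q$, and $q\preceq p$ if $q$ is $p$ or an ancestor of $p$. The features and coefficients are
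\[
\z_0=\x,\qquad \z_{(p,j)}=\sigma\big(h_j(\bS)\z_p\big),\qquad \phi_p=U\z_p ,
\]
and the GST is $\bm\Phi(\x)=\{\phi_p\}_p$.

To treat single layers and the whole transform at once, we fix a set of layers $\cL\subseteq\{0,\dots,L\}$. \emph{Norms of transforms, and sums written $\sum_p$, run over the nodes with $|p|\in\cL$.} The choice $\cL=\{0,\dots,L\}$ gives the whole transform.

\subsection{Perturbation model}
We compare a clean pair $(\bS,\x)$ with a perturbed pair $(\tilde\bS,\tilde\x)$, where $\tilde\x=\x+\bm\delta$. A tilde marks every quantity computed from the perturbed pair. The only assumption is that~\eqref{eq:frame} also holds for $\tilde\bS$. The change in the graph is measured by
\[
\kappa:=\max_{\|\bv\|=1}\Big(\sum_{j=1}^J\big\|\big(h_j(\bS)-h_j(\tilde\bS)\big)\bv\big\|^2\Big)^{1/2},
\qquad
\eta:=\max_j\|h_j(\bS)-h_j(\tilde\bS)\| ,
\]
so that $\kappa\le\sqrt J\,\eta$. The size of the perturbation is
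\begin{equation}\label{eq:eps}
\eps:=\Big(\sum_{\ell\in\cL}\eps_\ell^2\Big)^{1/2},\qquad
\eps_\ell:=B^\ell\|\bm\delta\|+\ell B^{\ell-1}\kappa\sqrt{\|\x\|\|\tilde\x\|}.
\end{equation}
This is the usual bound on $\|\bm\Phi(\x)-\tilde{\bm\Phi}(\tilde\x)\|$. The structural model of~\cite{icg} is a special case. It considers filters with integral Lipschitz constant $C_0$ and relative perturbations of size $\mathcal{E}/2$ that are close to dilations, and it takes from~\cite[Prop.~2]{gama} the first-order estimate $\eta\le\mathcal{E}C_0$.

\section{Pruned graph scattering transforms}
\subsection{Pruning criterion and bottlenecks}
For $q\ne0$ let $r_q:=\|\z_q\|/\|\z_{q^-}\|$, with $r_q:=0$ if $\z_{q^-}=\mathbf0$. Given $\tau>0$, the rule of~\cite[Thm.~1]{icg} retains the root, and retains a child $q$ of a retained node exactly when $r_q^2>\tau$. Define the \emph{bottleneck} of a node by
\[
\mu_p:=\min_{0\ne q\preceq p}r_q^2,\qquad \mu_0:=+\infty .
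\]
The pruned tree and the pGST are then
\[
\cT_\tau=\{p:\mu_p>\tau\},\qquad \bm\Psi_\tau(\x)=\{\phi_p\,1[\mu_p>\tau]\}_p .
\]
Pruned coefficients are recorded as zeros, so that outputs with different trees can be compared. Our object of study is
\[
\err_\tau:=\|\bm\Psi_\tau(\x)-\tilde{\bm\Psi}_\tau(\tilde\x)\| .
\]
We write $\cD$ for the set of nodes lying in exactly one of $\cT_\tau$ and $\tilde\cT_\tau$, and $F_\ell$ for the number of nodes of $\cT_\tau$ at layer $\ell$.

\subsection{Known guarantees and their limits}
With the normalization by the number of features removed, the bounds of~\cite[Thms.~2 and~3]{icg} and~\cite[Thm.~3]{cavallo} read as follows.\footnote{Theorem~3 of~\cite{icg} is printed with $B^{2\ell}$. We use the exponent $2\ell-2$, which is given by its Lemma~4 and appears in~\cite{cavallo}.} If $\cD=\emptyset$, then
\begin{equation}\label{eq:old}
\err_\tau^2\le\|\bm\delta\|^2\sum_{\ell}F_\ell B^{2\ell}\quad\text{when }\tilde\bS=\bS,
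\qquad
\err_\tau^2\le\eta^2\|\x\|^2\sum_{\ell}F_\ell\,\ell^2B^{2\ell-2}\quad\text{when }\tilde\x=\x .
\end{equation}
The hypothesis $\cD=\emptyset$ cannot simply be dropped, because the pGST is discontinuous.

\begin{example}\label{ex}
Let $\bS$ be the Laplacian of a single edge, with eigenvectors $\bv_\pm=(1,\pm1)^\top/\sqrt2$. Take $h_1(\lambda)=1-\lambda/2$, $h_2(\lambda)=\lambda/2$, the modulus, and $U=\bv_+^\top$. For $\x=\cos\theta\,\bv_++\sin\theta\,\bv_-$ with $0<\theta<\pi/2$, each layer $\ell\ge1$ has two nonzero features, $\z_{(1,1,\dots,1)}=\cos\theta\,\bv_+$ and $\z_{(2,1,\dots,1)}=\sin\theta\,\bv_+$. The second has bottleneck $\sin^2\theta$. Its entry in $\bm\Psi_\tau$ jumps from $0$ to $\sqrt\tau$ as $\theta$ crosses $\arcsin\sqrt\tau$.
\end{example}

The example also shows that $\cD=\emptyset$ is harder to certify than is stated in~\cite[Lemma~2]{icg}. Take $L=1$, $\tau<1/2$, and the two angles $\arcsin\sqrt\tau\pm\gamma$. At the critical test, the condition of that lemma compares a margin of order $\gamma$ with an error of order $\gamma^2$, and all other margins stay bounded below. The condition thus holds for small $\gamma$, yet the trees differ. We make no use of such conditions.

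\section{Stability of pGST}
\subsection{Stability at every threshold}
An individual ratio $r_q$ can be extremely sensitive. The first lemma shows that the ratios are stable collectively.

\begin{lemma}\label{lem:ratio}
For $q\ne0$ let $g_q:=\|\z_{q^-}\|\|\tilde\z_{q^-}\|(r_q-\tilde r_q)^2$. For every $\ell\le L$,
\begin{align}
\sum_{|p|=\ell}\|\z_p-\tilde\z_p\|^2&\le\eps_\ell^2,\label{eq:feat}\\
\sum_{1\le|q|\le\ell}B^{2(\ell-|q|)}g_q&\le\eps_\ell^2 .\label{eq:ratio}
\end{align}
\end{lemma}

The sum in~\eqref{eq:ratio} covers $\ell$ layers of tests, but it has the same bound as the single layer in~\eqref{eq:feat}. This is why pruning will add no dependence on depth. To pass from ratios to bottlenecks, put
\[
t_p:=\tfrac12\,\big|\log(\mu_p/\tilde\mu_p)\big|
\]
if $p\ne0$ and both $\z_p$ and $\tilde\z_p$ are nonzero, and put $t_p:=0$ otherwise. Let $\omega(t):=e^t+e^{-t}-2$. This function is even, increases on $[0,\infty)$, and satisfies $\omega(t)\ge t^2$.

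\begin{lemma}\label{lem:drift}
It holds that
\begin{equation}\label{eq:two}
\sum_p|\phi_p-\tilde\phi_p|^2\le\eps^2
\qquad\text{and}\qquad
\sum_p|\phi_p||\tilde\phi_p|\,\omega(t_p)\le\eps^2 .
\end{equation}
\end{lemma}

For $0<\rho<1$, define the set of \emph{borderline} nodes and the norm of their coefficients by
\[
\cB_\rho:=\{p:\rho^2\tau<\mu_p<\tau/\rho^2\},\qquad
R_\rho:=\Big(\sum_p|\phi_p|^2\,1[p\in\cB_\rho]\Big)^{1/2}.
\]
Both depend only on the clean pair, and $R_\rho\le\|\bm\Psi_{\rho^2\tau}(\x)-\bm\Psi_{\tau/\rho^2}(\x)\|$. We can now state the main result.

\begin{theorem}\label{th:main}
For all clean and perturbed pairs, all $\tau>0$, and all $\rho\in(0,1)$,
\begin{equation}\label{eq:main}
\err_\tau\;\le\;\frac{\eps}{1-\rho}+\Big(\sum_p|\phi_p|^2\,1[p\in\cB_\rho\cap\cD]\Big)^{1/2}\;\le\;\frac{\eps}{1-\rho}+R_\rho .
\end{equation}
\end{theorem}

A perturbation may reverse exponentially many decisions. By~\eqref{eq:main}, all reversals at nodes that were not borderline together multiply the unpruned bound by at most $1/(1-\rho)$. The last expression in~\eqref{eq:main} is also a computable certificate: one run of the pGST on the clean data with threshold $\rho^2\tau$ yields $R_\rho$, and the resulting bound covers every perturbation.

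\begin{corollary}\label{cor}
i) Suppose that no ratio $r_q^2$ with $q^-\in\cT_\tau$ lies in $(\rho^2\tau,\tau/\rho^2)$. Then $\err_\tau\le\eps/(1-\rho)$ for every perturbed pair, whether or not the tree changes.

ii) If $\cD=\emptyset$, then $\err_\tau\le\eps$, and also
\begin{equation}\label{eq:same}
\err_\tau^2\le\sum_{\ell\in\cL:\,F_\ell\ge1}\Big(B^\ell\|\bm\delta\|+\ell B^{\ell-1}\eta\sqrt{\min\{J,F_\ell\}\,\|\x\|\|\tilde\x\|}\Big)^2 .
\end{equation}
\end{corollary}

Part ii), which needs only the fixed-tree argument, implies both bounds in~\eqref{eq:old}. It replaces $F_\ell$ by at most $1$ in the first and by $\min\{J,F_\ell\}$ in the second. Part i) has no counterpart in~\cite{icg,cavallo}, since it puts no restriction on the perturbation.

In two common settings $\eps$ can be reduced further.

\begin{proposition}\label{prop}
Lemma~\ref{lem:drift} and Theorems~\ref{th:main}--\ref{th:taper} remain true with the following values of $\eps$.

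i) If both banks are tight with bound $B$ and $\sigma$ is the modulus, one may take $\eps^2=\sum_p\|\z_p-\tilde\z_p\|^2$.

ii) If $\tilde\bS=\bS$ and $|U\bv|^2+\sum_j\|h_j(\bS)\bv\|^2\le\|\bv\|^2$ for all $\bv$, one may take $\eps=\|\bm\delta\|$, for the whole transform and at any depth.
\end{proposition}

By part i), every stability estimate for the unpruned features of a tight bank transfers to the pGST. Part ii) is the pruned form of the nonexpansiveness property in~\cite{mallat,zou}.

\subsection{Stability at typical thresholds}
A deep tree will usually have some borderline nodes. However, each node has a single bottleneck, so $R_\rho$ cannot be large for many thresholds when $\rho$ is close to $1$. Fix a window $0<\tau_0<\tau_1$ and let $W:=\log(\tau_1/\tau_0)$.

\begin{theorem}\label{th:typical}
Fix any clean pair, and let $\log\tau$ be uniformly distributed on $[\log\tau_0,\log\tau_1]$.

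i) Let $0<\zeta<1$. With probability at least $1-\zeta$, simultaneously for all perturbed pairs,
\begin{equation}\label{eq:third}
\err_\tau\le\eps+3\Big(\frac{2\|\bm\Phi(\x)\|^2\,\eps}{\zeta W}\Big)^{1/3}.
\end{equation}

ii) For each perturbed pair that does not depend on $\tau$,
\begin{equation}\label{eq:half}
\mathbb{E}\,\err_\tau^2\le\eps^2+\frac{4\eps}{W}\sqrt{\|\bm\Phi(\x)\|\,\|\tilde{\bm\Phi}(\tilde\x)\|}.
\end{equation}
\end{theorem}

One threshold is shared by all nodes and both inputs, so the algorithm is exactly that of~\cite{icg}, and no margin is assumed. Part i) covers an adversary who knows $\tau$ and gives the exponent $1/3$. Part ii) covers noise or estimation error unrelated to $\tau$ and gives the exponent $1/2$ in root mean square.

\subsection{Lipschitz stability by tapering}
The jumps can be removed altogether by changing the retained values. Define the \emph{tapered pGST}
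\[
\bm\Xi(\x):=\{w(\mu_p)\phi_p\}_p,\qquad
w(\mu):=\begin{cases}0,&\mu\le\tau_0,\\ W^{-1}\log(\mu/\tau_0),&\tau_0<\mu<\tau_1,\\ 1,&\mu\ge\tau_1 .\end{cases}
\]
It is deterministic, and equals the mean of $\bm\Psi_\tau(\x)$ over the threshold of Theorem~\ref{th:typical}. It vanishes outside $\cT_{\tau_0}$ and leaves the coefficients in $\cT_{\tau_1}$ untouched. Computing it takes one run of the pGST at threshold $\tau_0$, together with the scalar recursion $\mu_q=\min\{\mu_{q^-},r_q^2\}$.

\begin{theorem}\label{th:taper}
For all clean and perturbed pairs,
\[
\|\bm\Xi(\x)-\tilde{\bm\Xi}(\tilde\x)\|\le\Big(1+\frac2W\Big)\eps .
\]
\end{theorem}

For instance, take $\tau_0=0.01$, the threshold in most experiments of~\cite{icg}, and $\tau_1=0.04$. The tapered transform then has the same tree as that pGST, and satisfies the unpruned stability bound up to a factor below $2.45$.

\section{Optimality of the bounds}
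All examples in this section use $J=2$ polynomial filters forming a tight bank with $B=1$, the modulus, $U=\mathbf1^\top/\sqrt N$, signals of unit norm, and $\cL=\{L\}$. Thus $\eps=\|\bm\delta\|+L\kappa$, and both unpruned transforms have norm at most $1$.

\begin{theorem}\label{th:lower}
Let $L\ge1$, and let all thresholds lie in $(0,1/2)$.

i) For every $\tau$ and $\rho$ there are pairs with $\eps>0$, $\cB_\rho\cap\cD=\emptyset$, and
\[
\err_\tau\ge\sqrt{1-\tau}\;\frac{\eps}{1-\rho}.
\]
If $\tau\le\rho^2/2$, they also satisfy $R_\rho=0$. Moreover, the coefficient $1$ of the borderline term in the first inequality of~\eqref{eq:main} cannot be lowered.

ii) There is one clean pair such that, for every $\tau$, some signal perturbation with $0<\eps\le2^{-3(L-1)/2}$ changes the tree and gives $\err_\tau\ge\sqrt\tau\,\eps^{1/3}$.

iii) For every window there are a clean pair and perturbations independent of $\tau$, with $\eps>0$ arbitrarily small, such that $\mathbb{E}\,\err_\tau^2\ge\sqrt{\tau_0}\,\eps/W$.

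iv) Consider any transform whose entry at $p$ is $0$ when $\mu_p\le\tau_0$ and is $\phi_p$ when $\mu_p\ge\tau_1$. There are pairs with $\eps>0$ on which its outputs differ by at least $\sqrt{1-\tau_1}\,\big(\frac12+\frac2W\big)\eps$.

In i), iii) and iv), the perturbation can be confined to the signal or to the graph, as desired.
\end{theorem}

Letting $\tau\to0$ in part i) shows that $1/(1-\rho)$ is the best constant valid for all thresholds. At $\tau=0.01$ it is within $0.6\%$ of the best constant. Parts ii) and iii) show that the exponents in Theorem~\ref{th:typical} cannot be raised in bounds uniform in depth. Part iv) shows that, for small thresholds, the term $2/W$ in Theorem~\ref{th:taper} is needed by every way of interpolating between pruning and keeping.

The shift matrices in these constructions have signed weights. For signal perturbations, the proofs of i), iii) and iv) apply equally to the unweighted graph of Example~\ref{ex}.

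\section{Conclusions}
The pGST satisfies a stability bound even when its tree changes. Decisions with a margin cost the optimal factor $1/(1-\rho)$ at any depth, and the others contribute a term that can be computed from the clean data. Typical thresholds therefore give H\"older stability with the sharp exponents $1/3$ and $1/2$, and a taper gives Lipschitz stability with no additional filtering. The exact Lipschitz constant of the best taper remains open, and the effect of tapering on classification accuracy has not been tested here.

\section{Proofs}
Throughout, $s_p:=\sqrt{\|\z_p\|\|\tilde\z_p\|}$. Dividing all filters by $B$ multiplies $\z_p$ and $\phi_p$ by $B^{-|p|}$, $g_q$ by $B^{-2|q|}$, and $\eps_\ell$ by $B^{-\ell}$, and it leaves $t_p$ unchanged. We may therefore take $B=1$ whenever we prove an inequality for one value of $\ell$. In that case~\eqref{eq:frame} gives $\sum_j\|\z_{(p,j)}\|^2\le\|\z_p\|^2$, and likewise for $\tilde\z$. By Cauchy--Schwarz, $\sum_js_{(p,j)}^2\le s_p^2$, and hence
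\begin{equation}\label{eq:mass}
\sum_{p\succeq q,\ |p|=\ell}s_p^2\le s_q^2\qquad\text{for }\ell\ge|q| .
\end{equation}

\subsection{Proof of Lemma 1}
Let $B=1$, and abbreviate $h_j=h_j(\bS)$ and $\tilde h_j=h_j(\tilde\bS)$. For any $\bv,\tilde\bv$,
\[
h_j\bv-\tilde h_j\tilde\bv=h_j(\bv-\tilde\bv)+(h_j-\tilde h_j)\tilde\bv=\tilde h_j(\bv-\tilde\bv)+(h_j-\tilde h_j)\bv .
\]
Since $\sigma$ is $1$-Lipschitz, it follows that
\begin{equation}\label{eq:step}
\Big(\sum_j\|\sigma(h_j\bv)-\sigma(\tilde h_j\tilde\bv)\|^2\Big)^{1/2}\le\|\bv-\tilde\bv\|+\kappa\min\{\|\bv\|,\|\tilde\bv\|\}.
\end{equation}
Let $d_k^2:=\sum_{|p|=k}\|\z_p-\tilde\z_p\|^2$. Apply~\eqref{eq:step} to $\z_p,\tilde\z_p$ and bound the minimum by $s_p$. Minkowski's inequality and~\eqref{eq:mass} give $d_{k+1}\le d_k+\kappa s_0$. As $d_0=\|\bm\delta\|$, this proves~\eqref{eq:feat}.

For~\eqref{eq:ratio} we track only the angular part of the error,
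\[
e_p^2:=2s_p^2-2\langle\z_p,\tilde\z_p\rangle=\|\z_p-\tilde\z_p\|^2-\big(\|\z_p\|-\|\tilde\z_p\|\big)^2,\qquad e_p\ge0 .
\]
We claim that, for $|p|<L$,
\begin{equation}\label{eq:spend}
\sum_j\big(e_{(p,j)}^2+g_{(p,j)}\big)\le(e_p+\kappa s_p)^2 .
\end{equation}
If $s_p=0$, the left side is zero. Otherwise put $c:=\sqrt{\|\tilde\z_p\|/\|\z_p\|}$, $\bv:=c\,\z_p$ and $\tilde\bv:=c^{-1}\tilde\z_p$. Both vectors have norm $s_p$ and their inner product is $\langle\z_p,\tilde\z_p\rangle$, so $\|\bv-\tilde\bv\|=e_p$. For $q=(p,j)$, homogeneity gives $\sigma(h_j\bv)=c\,\z_q$ and $\sigma(\tilde h_j\tilde\bv)=c^{-1}\tilde\z_q$. These have norms $s_pr_q$ and $s_p\tilde r_q$. Using $s_q^2=s_p^2r_q\tilde r_q$, we find
\[
\|\sigma(h_j\bv)-\sigma(\tilde h_j\tilde\bv)\|^2=s_p^2(r_q^2+\tilde r_q^2)-2\langle\z_q,\tilde\z_q\rangle=g_q+e_q^2 .
\]
Now~\eqref{eq:spend} follows from~\eqref{eq:step}.

Set $\Gamma_k^2:=\sum_{|p|=k}e_p^2+\sum_{1\le|q|\le k}g_q$. By~\eqref{eq:spend}, Minkowski's inequality and~\eqref{eq:mass},
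\[
\Gamma_{k+1}^2\le\sum_{|p|=k}(e_p+\kappa s_p)^2+\sum_{1\le|q|\le k}g_q\le(\Gamma_k+\kappa s_0)^2 .
\]
Since $\Gamma_0=e_0\le\|\bm\delta\|$, we obtain $\Gamma_\ell\le\eps_\ell$, which implies~\eqref{eq:ratio}. \qed

\subsection{Proof of Lemma 2}
The first inequality follows from~\eqref{eq:feat} and $\|U\|\le1$. For the second, fix $\ell$ and let $B=1$. For $q\neq0$ put $\omega_q:=\omega(\log(r_q/\tilde r_q))$ if $s_q>0$, and $\omega_q:=0$ otherwise. In the first case $\omega_q=(r_q-\tilde r_q)^2/(r_q\tilde r_q)$, so $s_q^2\omega_q=g_q$. Thus $s_q^2\omega_q\le g_q$ always.

If $p\ne0$ and $s_p>0$, then $s_q>0$ for all $q\preceq p$. The minima of two lists differ by at most the largest difference between corresponding entries, so $t_p\le\max_{0\ne q\preceq p}|\log r_q-\log\tilde r_q|$. For all other $p$ we have $t_p=0$. Hence, for every $p$,
\begin{equation}\label{eq:path}
\omega(t_p)\le\sum_{0\ne q\preceq p}\omega_q .
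\end{equation}
Use $|\phi_p||\tilde\phi_p|\le s_p^2$, exchange the sums, and apply~\eqref{eq:mass} and~\eqref{eq:ratio}:
\begin{equation}\label{eq:swap}
\sum_{|p|=\ell}|\phi_p||\tilde\phi_p|\,\omega(t_p)
\le\sum_{1\le|q|\le\ell}\omega_q\sum_{p\succeq q,\ |p|=\ell}s_p^2
\le\sum_{1\le|q|\le\ell}g_q\le\eps_\ell^2 .
\end{equation}
Undoing the normalization and summing over $\ell\in\cL$ completes the proof. \qed

\subsection{Proof of Theorem 1}
For real $u,v$ we have the identity
\[
(1-\rho^2)u^2=(u-v)^2+2(1-\rho)uv-(\rho u-v)^2 .
\]
Taking $u$ and $v$ to be the larger and the smaller of $|\phi_p|$ and $|\tilde\phi_p|$ gives
\begin{equation}\label{eq:scalar}
\max\{|\phi_p|,|\tilde\phi_p|\}^2\le\frac{|\phi_p-\tilde\phi_p|^2}{1-\rho^2}+\frac{2}{1+\rho}\,|\phi_p||\tilde\phi_p| .
\end{equation}

Let $p\in\cD\setminus\cB_\rho$. Either $\mu_p\ge\tau/\rho^2$ and $\tilde\mu_p\le\tau$, or $\mu_p\le\rho^2\tau$ and $\tilde\mu_p>\tau$. If $|\phi_p||\tilde\phi_p|>0$, both cases give $t_p\ge\log(1/\rho)$, and so $\omega(t_p)\ge(1-\rho)^2/\rho$. Consequently
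\begin{equation}\label{eq:flip}
|\phi_p||\tilde\phi_p|\le\frac{\rho}{(1-\rho)^2}\,|\phi_p||\tilde\phi_p|\,\omega(t_p)\qquad\text{for all }p\in\cD\setminus\cB_\rho .
\end{equation}

Define $b_p:=\max\{|\phi_p|,|\tilde\phi_p|\}$ for $p\in\cD\setminus\cB_\rho$, and $b_p:=|\phi_p-\tilde\phi_p|$ for all other $p$. By~\eqref{eq:scalar}, \eqref{eq:flip} and~\eqref{eq:two},
\[
\sum_pb_p^2\le\Big(\frac1{1-\rho^2}+\frac{2\rho}{(1+\rho)(1-\rho)^2}\Big)\eps^2=\frac{\eps^2}{(1-\rho)^2}.
\]
The entry of $\bm\Psi_\tau(\x)-\tilde{\bm\Psi}_\tau(\tilde\x)$ at $p$ is $\phi_p-\tilde\phi_p$ or $0$ when $p\notin\cD$, and it is $\phi_p$ or $-\tilde\phi_p$ when $p\in\cD$. In every case its norm is at most $b_p+|\phi_p|\,1[p\in\cB_\rho\cap\cD]$. Minkowski's inequality gives~\eqref{eq:main}. \qed

\subsection{Proof of Corollary 1}
i) If $p\in\cT_\tau$, every ratio $r_q^2$ on its path exceeds $\tau$, and so is at least $\tau/\rho^2$. If $p\notin\cT_\tau$, the first pruned node $q$ on its path has a retained parent, so $r_q^2\le\rho^2\tau$. Hence $\cB_\rho=\emptyset$, and Theorem~\ref{th:main} applies.

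ii) Letting $\rho\to0$ in the first inequality of~\eqref{eq:main} gives $\err_\tau\le\eps$. For~\eqref{eq:same}, fix $\ell$ with $F_\ell\ge1$, and consider the subtree formed by the retained nodes of layer $\ell$ and their ancestors. Each node has at most $\min\{J,F_\ell\}$ children in this subtree. When the sum in~\eqref{eq:step} is restricted to these children, $\kappa$ can be replaced by $\eta\sqrt{\min\{J,F_\ell\}}$. The proof of~\eqref{eq:feat}, run on the subtree, then bounds the contribution of layer $\ell$ by the corresponding term of~\eqref{eq:same}. \qed

\subsection{Proof of Proposition 1}
The proofs of Theorems~\ref{th:main}--\ref{th:taper} use $\eps$ only through~\eqref{eq:two}, so it suffices to verify those two inequalities.

i) The first is immediate. For the second, fix $\ell$ and let $B=1$. If $s_p>0$, then $\sum_jr_{(p,j)}^2=\sum_j\tilde r_{(p,j)}^2=1$, and therefore $\sum_jg_{(p,j)}=2s_p^2-2\sum_js_{(p,j)}^2$. This identity is trivial if $s_p=0$. Telescoping, and using that each layer conserves energy,
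\[
\sum_{1\le|q|\le\ell}g_q=2s_0^2-2\sum_{|p|=\ell}s_p^2
\le\|\x\|^2+\|\tilde\x\|^2-2\sum_{|p|=\ell}s_p^2
=\sum_{|p|=\ell}\big(\|\z_p\|-\|\tilde\z_p\|\big)^2 .
\]
The right side is at most $\sum_{|p|=\ell}\|\z_p-\tilde\z_p\|^2$. Use this in the last step of~\eqref{eq:swap}.

ii) The hypothesis gives $|\phi_p-\tilde\phi_p|^2+\sum_j\|\z_{(p,j)}-\tilde\z_{(p,j)}\|^2\le\|\z_p-\tilde\z_p\|^2$, which telescopes to the first inequality. In the same way $\sum_{p\succeq q}|\phi_p|^2\le\|\z_q\|^2$, where the sum covers all layers, and likewise for $\tilde\phi$. Thus $\sum_{p\succeq q}|\phi_p||\tilde\phi_p|\le s_q^2$. By~\eqref{eq:path}, and by~\eqref{eq:ratio} with $B=1$ and $\kappa=0$,
\[
\sum_p|\phi_p||\tilde\phi_p|\,\omega(t_p)\le\sum_{1\le|q|\le L}\omega_qs_q^2\le\sum_{1\le|q|\le L}g_q\le\|\bm\delta\|^2 .
\]
This is the second inequality. \qed

\subsection{Proof of Theorem 2}
i) Let $V:=\|\bm\Phi(\x)\|^2$. If $V=0$, let $\rho\to0$ in~\eqref{eq:main}. Otherwise let $\nu$ be the measure on $\mathbb{R}$ that places mass $|\phi_p|^2$ at $\log\mu_p$, for each $p$ with $|p|\in\cL$ and $0<\mu_p<\infty$. Its total mass is at most $V$. For $\rho=e^{-T}$ with $T>0$,
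\[
R_\rho^2=\nu\big((\log\tau-2T,\ \log\tau+2T)\big).
\]
Put $a:=2V/(\zeta W)$, and let $\mathcal{O}$ be the open set of those $u$ for which $\nu((u-2T,u+2T))>4aT$ for some $T>0$.

We bound the measure of $\mathcal{O}$ by the usual covering proof of the Hardy--Littlewood maximal inequality~\cite{hardy}. A compact subset of $\mathcal{O}$ is covered by finitely many open intervals $I$, each of length less than $\nu(I)/a$. After redundant intervals are discarded, no point lies in more than two of them, so their total length is at most $2V/a$. Hence $\mathcal{O}$ has Lebesgue measure at most $\zeta W$, and $\log\tau\notin\mathcal{O}$ with probability at least $1-\zeta$.

This event depends only on the clean pair. On it, Theorem~\ref{th:main} and the inequality $1/(1-e^{-T})\le1+1/T$ give, for every perturbed pair and every $T>0$,
\[
\err_\tau\le\eps+\eps/T+2\sqrt{aT}.
\]
The choice $T=(\eps^2/a)^{1/3}$, or $T\to0$ if $\eps=0$, yields $\err_\tau\le\eps+3(a\eps)^{1/3}$, which is~\eqref{eq:third}.

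ii) Since $\max\{u,v\}^2\le(u-v)^2+2uv$, we have
\[
\err_\tau^2\le\sum_p|\phi_p-\tilde\phi_p|^2+2\sum_p|\phi_p||\tilde\phi_p|\,1[p\in\cD].
\]
A node belongs to $\cD$ only if $\tau$ lies between $\mu_p$ and $\tilde\mu_p$. When $s_p>0$, this has probability at most $2t_p/W$. Therefore, by Cauchy--Schwarz,
\[
\mathbb{E}\,\err_\tau^2\le\eps^2+\frac4W\sum_p|\phi_p||\tilde\phi_p|\,t_p
\le\eps^2+\frac4W\Big(\sum_p|\phi_p||\tilde\phi_p|\Big)^{1/2}\Big(\sum_p|\phi_p||\tilde\phi_p|\,t_p^2\Big)^{1/2}.
\]
In the last expression, the first sum is at most $\|\bm\Phi(\x)\|\|\tilde{\bm\Phi}(\tilde\x)\|$, and the second is at most $\eps^2$ by~\eqref{eq:two}. \qed

\subsection{Proof of Theorem 3}
Write $w_p=w(\mu_p)$ and $\tilde w_p=w(\tilde\mu_p)$, which lie in $[0,1]$. Then
\[
w_p\phi_p-\tilde w_p\tilde\phi_p=w_p(\phi_p-\tilde\phi_p)+(w_p-\tilde w_p)\tilde\phi_p=\tilde w_p(\phi_p-\tilde\phi_p)+(w_p-\tilde w_p)\phi_p .
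\]
The norm of this entry is thus at most $|\phi_p-\tilde\phi_p|+|w_p-\tilde w_p|\min\{|\phi_p|,|\tilde\phi_p|\}$. If the minimum is positive, then $s_p>0$ and $|w_p-\tilde w_p|\le2t_p/W$. In all cases,
\[
|w_p\phi_p-\tilde w_p\tilde\phi_p|\le|\phi_p-\tilde\phi_p|+\frac2W\,t_p\sqrt{|\phi_p||\tilde\phi_p|}.
\]
Minkowski's inequality, $t_p^2\le\omega(t_p)$ and~\eqref{eq:two} finish the proof. \qed

\subsection{Proof of Theorem 4}
We first show that a GST, which uses the same filters at every layer, can simulate a prescribed sequence of coordinate splittings. Let $\operatorname{abs}$ denote the entrywise modulus.

\begin{lemma}\label{lem:real}
Let $n$ be a power of two and $N=4Ln$. For $1\le k\le L$, let $\bD_{k,1},\bD_{k,2}$ be diagonal $n\times n$ matrices with entries in $\{0,1\}$ and sum $\bI$. There are polynomials $h_1,h_2$, a linear isometry $\bE_0:\mathbb{R}^n\to\mathbb{R}^N$, and a symmetric matrix $\bS_\bQ$ for each orthogonal $n\times n$ matrix $\bQ$, with the following properties.

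a) The bank $\{h_j(\bS_\bQ)\}_{j=1,2}$ is tight with $B=1$.

b) The shifts $\bS_\bQ$ and $\bS_{\tilde\bQ}$ satisfy $\kappa\le\|\bQ-\tilde\bQ\|$.

c) Let $\x=\bE_0\y_0$ and $\y_{(p,j)}:=\operatorname{abs}(\bD_{|p|+1,j}\bQ\y_p)$. The GST on $\bS_\bQ$ has $\|\z_p\|=\|\y_p\|$ for all $p$. If $|p|=L$ and $\y_p$ has at most one nonzero entry, then $\phi_p=\|\y_p\|$.
\end{lemma}

\begin{proof}
Let $\mathbf u_1=\frac12(1,1,1,1)^\top$, $\mathbf u_2=\frac12(1,-1,1,-1)^\top$ and $\mathbf u_3=\frac12(1,1,-1,-1)^\top$. Let $\mathbf e_0,\dots,\mathbf e_{L-1}$ be the standard basis of $\mathbb{R}^L$, and let $\mathbf H$ be an $n\times n$ Hadamard matrix scaled to be orthogonal. Define the $N\times n$ matrices
\[
\bE_k=\mathbf e_k\otimes\mathbf u_1\otimes\bI\ \ (0\le k<L),\qquad
\bG_k=\mathbf e_k\otimes\mathbf u_2\otimes\bI\ \ (1\le k<L),\qquad
\bG_L=L^{-1/2}\,\mathbf1\otimes\mathbf u_3\otimes\mathbf H .
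\]
Their columns together form an orthonormal set. Let $\bm\Pi$ be the projection onto its orthogonal complement, and put
\[
\bA_j=\sum_{k=1}^L\bG_k\bD_{k,j}\bQ\bE_{k-1}^\top,\qquad \bM_j=\bA_j+\bA_j^\top,\qquad \bS_\bQ=\bM_1+2\bM_2 .
\]
Orthonormality gives $\bA_i\bA_j=\mathbf0$ and
\[
\bM_i\bM_j=\sum_{k=1}^L\big(\bG_k\bD_{k,i}\bD_{k,j}\bG_k^\top+\bE_{k-1}\bQ^\top\bD_{k,i}\bD_{k,j}\bQ\bE_{k-1}^\top\big).
\]
So $\bM_1\bM_2=\mathbf0$, each $\bM_j^2$ is an orthogonal projection, and $\bM_1^2+\bM_2^2=\bI-\bm\Pi$. The eigenvalues of $\bS_\bQ$ therefore lie in $\{0,\pm1,\pm2\}$. Choose polynomials with
\[
h_1(0)=1,\quad h_1(\pm1)=\pm1,\quad h_1(\pm2)=0,\qquad h_2(0)=h_2(\pm1)=0,\quad h_2(\pm2)=\pm1 .
\]
Then $h_1(\bS_\bQ)=\bM_1+\bm\Pi$ and $h_2(\bS_\bQ)=\bM_2$, which proves a).

The matrix $\bm\Pi$ does not depend on $\bQ$. With $\mathbf C=\bQ-\tilde\bQ$, part b) follows from
\[
\sum_j\|(\bM_j-\tilde\bM_j)\bv\|^2=\sum_{k,j}\Big(\|\bD_{k,j}\mathbf C\bE_{k-1}^\top\bv\|^2+\|\mathbf C^\top\bD_{k,j}\bG_k^\top\bv\|^2\Big)\le\|\mathbf C\|^2\|\bv\|^2 .
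\]

Finally, $h_j(\bS_\bQ)\bE_{k-1}\y=\bG_k\bD_{k,j}\bQ\y$ for $k\le L$, and $\operatorname{abs}(\bG_k\y)=\bE_k\operatorname{abs}(\y)$ for $k<L$. By induction, $\z_p=\bE_{|p|}\y_p$ for $|p|<L$. For $p=(q,j)$ in layer $L$ we get $\z_p=\operatorname{abs}(\bG_L\bD_{L,j}\bQ\y_q)$, whose norm is $\|\y_p\|$. All entries of $\bG_L$ are $\pm N^{-1/2}$. Hence, if $\y_p$ has at most one nonzero entry, then $\z_p=\|\y_p\|\mathbf1/\sqrt N$. This proves c).
\end{proof}

Write $\y(\theta)=(\cos\theta,\sin\theta)^\top$, so that $\|\y(\theta)-\y(\theta')\|\le|\theta-\theta'|$.

\medskip\noindent\textbf{A family for parts i), iii) and iv).}
Apply Lemma~\ref{lem:real} with $n=2$, $\bD_{k,1}=\bI$ for $k<L$, and $\bD_{L,1}=\operatorname{diag}(1,0)$. Let $0<\theta_0<\theta_1<\pi/4$ and $\gamma=\theta_1-\theta_0$. The clean pair has $\bQ=\bI$ and $\y_0=\y(\theta_0)$. To perturb only the signal, replace $\y_0$ by $\y(\theta_1)$. To perturb only the graph, replace $\bQ$ by the rotation through $\gamma/L$. In both cases $\eps\le\gamma$.

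All vectors stay in the first quadrant, so $\operatorname{abs}$ does not alter them. The node $p^*=(1,\dots,1,2)$ of layer $L$ has
\[
\phi_{p^*}=\sin\theta_0,\qquad\mu_{p^*}=\sin^2\theta_0,\qquad\tilde\phi_{p^*}=\sin\theta_1,\qquad\tilde\mu_{p^*}=\sin^2\theta_1 .
\]
In particular $\eps>0$, by~\eqref{eq:two}. At every other node, the two bottlenecks are both zero or both greater than $1/2$. Hence $\cD\subseteq\{p^*\}$.

\medskip\noindent\textbf{Part i).}
Take $\sin\theta_0=\rho\sqrt\tau$. By the mean value theorem,
\[
\arcsin\sqrt\tau-\theta_0<\frac{(1-\rho)\sqrt\tau}{\sqrt{1-\tau}} .
\]
We can thus choose $\theta_1\in(\arcsin\sqrt\tau,\pi/4)$ with $\gamma$ below the right side. Then $\cD=\{p^*\}$ and $p^*\notin\cB_\rho$, while
\[
\err_\tau\ge\sin\theta_1>\sqrt\tau\ge\frac{\sqrt{1-\tau}}{1-\rho}\,\eps .
\]
If $\tau\le\rho^2/2$, no other node is borderline either, so $R_\rho=0$. For the last assertion, take $\sin\theta_0=\sqrt\tau$ and let $\theta_1\downarrow\theta_0$. Then $\eps\to0$, the borderline term equals $\sqrt\tau$, and $\err_\tau\ge\sqrt\tau$.

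\medskip\noindent\textbf{Part ii).}
Apply Lemma~\ref{lem:real} with $n=2^L$ and $\bQ=\bI$. Index the coordinates by words in $\{1,2\}^L$, and let $\bD_{k,j}$ select the words whose $k$th letter is $j$. Enumerate the nodes of layer $L-1$ as $p_1,\dots,p_m$, where $m=2^{L-1}$. On the coordinates $(p_i,1)$ and $(p_i,2)$, set $\y_0$ equal to $m^{-1/2}\y(\vartheta_i)$, where $\vartheta_i=\pi i/(4m)$. Every ratio $r_q^2$ with $1\le|q|<L$ is then $1/2$. The node $(p_i,2)$ has bottleneck $\sin^2\vartheta_i$ and coefficient $m^{-1/2}\sin\vartheta_i$.

Given $\tau\in(0,1/2)$, let $i$ be the least index with $\vartheta_i>\arcsin\sqrt\tau$. Perturb the signal by replacing this one angle with $\arcsin\sqrt\tau$. The angle moves by at most $\pi/(4m)$, so $0<\eps=\|\bm\delta\|\le m^{-3/2}$. The node $(p_i,2)$ is retained before the perturbation and pruned after it. Therefore $\err_\tau\ge\sqrt{\tau/m}\ge\sqrt\tau\,\eps^{1/3}$.

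\medskip\noindent\textbf{Part iii).}
In the family above, take $\sin^2\theta_0=\tau_0$ and any $\theta_1>\theta_0$ with $\sin^2\theta_1<\tau_1$. The node $p^*$ lies in $\cD$ with probability
\[
\frac2W\log\frac{\sin\theta_1}{\sin\theta_0}\ge\frac{2\gamma\cot\theta_1}{W},
\]
and on that event $\err_\tau\ge\sin\theta_1$. Hence $\mathbb{E}\,\err_\tau^2\ge2\gamma\sin\theta_1\cos\theta_1/W\ge\sqrt{\tau_0}\,\eps/W$. Letting $\theta_1\downarrow\theta_0$ makes $\eps$ arbitrarily small.

\medskip\noindent\textbf{Part iv).}
In the same family, take $\sin^2\theta_0=\tau_0$ and $\sin^2\theta_1=\tau_1$. The two outputs differ by $\sqrt{\tau_1}$ at $p^*$, while $\eps\le\gamma\le(\sqrt{\tau_1}-\sqrt{\tau_0})/\sqrt{1-\tau_1}$. The quotient is at least
\[
\frac{\sqrt{1-\tau_1}}{1-e^{-W/2}}=\sqrt{1-\tau_1}\,\Big(\frac12+\frac12\coth\frac W4\Big)\ge\sqrt{1-\tau_1}\,\Big(\frac12+\frac2W\Big),
\]
as claimed. \qed

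\end{document}
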